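# Horizontal Contraction of Port-Hamiltonian Systems: a Characterization Based on First Integrals and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Lagoa, and Li measure the contraction of a port-Hamiltonian system in a distance that charges nothing for motion along the conservative part of the dynamics. They assert that a constant positive-definite damping matrix $R$ and a uniformly convex Hamiltonian imply this horizontal contraction. The assertion is false, and we ask which systems in that class do have the property. We prove that it holds exactly when the damping flow preserves the first integrals of the conservative part. The asserted rate is then correct. Our main result is that this condition forces a symmetry: if the interconnection matrix $J$ is constant and the Hamiltonian is time-invariant and real analytic, then the Hamiltonian is invariant under the linear flow of $JR^{-1}$ about its minimum. For almost every constant $J$ in even dimension, we obtain a complete classification of the analytic Hamiltonians that are time-invariant or time-periodic. We also show that a connected RLC network is horizontally contracting exactly when it is linear and distortionless, and that the electromagnetic power system model with a driven, excited generator never is.

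*Index Terms*—Contraction analysis, port-Hamiltonian system, first integral, symmetry, electromagnetic dynamics

## I. Introduction

Contraction analysis establishes stability without knowledge of the steady state [2]. For a port-Hamiltonian (pH) system with a convex Hamiltonian, the damping alone gives a contracting gradient flow. The difficulty comes from the interconnection, which conserves energy but can separate nearby solutions. There are three main ways to handle it.

Firstly, the interconnection can be dominated. The conditions in [3], [4] are matrix inequalities involving the interconnection and two-sided bounds on the Hessian. The recent work [5] studies certificates valid for a whole class of convex Hamiltonians. These results concern contraction in every direction.

Secondly, some directions can be ignored. The horizontal contraction of Forni and Sepulchre [6] does this, and a known symmetry is a typical source of the ignored directions.

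Thirdly, Jiang, Lagoa, and Li [1] proposed to ignore the direction of the conservative vector field itself. This gives a quotient distance for every pH system, with no symmetry assumed. They assert that constant damping and uniform convexity imply contraction in this distance, and deduce global stability of the electromagnetic power system model.

The last conclusion is too strong, since one generator can have two stable steady states [7]. Later work by one of the authors pursues local stability by other means [8]. The contraction assertion already fails for an LC circuit (Section V-A). The quotient distance is nevertheless a natural object, and to our knowledge the following question has not been studied: *Which pH systems contract in their own quotient distance, and can they do so without a symmetry?*

We answer the first part by an exact criterion. For the second, we show that the answer is negative for time-invariant analytic systems with a constant nonzero interconnection. In that class the usual implication is reversed, and horizontal contraction produces a linear symmetry. The contributions are as follows:

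- For time-varying systems with constant damping and a uniformly convex Hamiltonian, there is a dichotomy (Proposition 1). Either two states at distance zero move to a positive distance, or the system contracts at least at the rate asserted in [1].
- For analytic Hamiltonians, a symmetry is forced in three settings (Proposition 3). They cover time-invariant systems with any constant interconnection and, under spectral conditions, periodic Hamiltonians and state-dependent interconnections. A classification follows for almost every constant interconnection in even dimension (Proposition 4).
- The property is decided for connected RLC networks and for the power system model of [1] (Propositions 5 and 6).

*Notation:* The imaginary unit is $j$. We work in $\mathbb R^N$, which includes the space $\mathbb C^n\cong\mathbb R^{2n}$ of [1]. The gradient $\nabla$ and Hessian $D^2$ are the Euclidean ones in $x$. A function of $(t,x)$ is called *analytic* if it is $C^\infty$ jointly and real analytic in $x\in\mathbb R^N$. A real $2n\times2n$ matrix is *nonresonant* if its eigenvalues are $\pm j\beta_1,\dots,\pm j\beta_n$, with $\beta_1,\dots,\beta_n>0$ rationally independent.

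## II. Background

### A. Port-Hamiltonian System

Consider
$$\dot x=(J(t,x)-R)\nabla H(t,x).\tag{1}$$
Throughout, $J$ is $C^1$ and skew-symmetric, $R=R^{\mathsf T}\succ0$ is constant, and $H$ is $C^2$ with
$$c:=\inf_{t,x}\lambda_{\min}\big(R\,D^2H(t,x)\big)>0.\tag{2}$$
The solutions $\Phi(t,t_0,x)$ are assumed to exist for all $t\ge t_0$. The minimizer $x^\star(t)$ of $H(t,\cdot)$ may move, which is how [1] represents a power source. The inner product is $\langle x,y\rangle=x^{\mathsf T}R^{-1}y$, with norm $\|\cdot\|$.

The *conservative part* of (1) is
$$X_t(x)=J(t,x)\nabla H(t,x).$$
Its flow for frozen $t$ is denoted by $\Theta_t^\tau$. This flow is complete because it preserves the compact level sets of $H(t,\cdot)$.

The *damping flow* $\Psi(t,t_0,x)$ is the flow of $\dot x=-R\nabla H(t,x)$. Along two of its solutions,
$$\tfrac12\tfrac{d}{dt}\|x-y\|^2=-(x-y)^{\mathsf T}\big(\nabla H(t,x)-\nabla H(t,y)\big)\le-c\|x-y\|^2.$$
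Hence
$$\|\Psi(t,t_0,x)-\Psi(t,t_0,y)\|\le e^{-c(t-t_0)}\|x-y\|.\tag{3}$$

### B. Quotient Distance and Horizontal Contraction

Let $\mathcal P(t,x)$ be the orthogonal projection onto $X_t(x)^\perp$, which is the identity where $X_t(x)=0$. This is the projection described in [1], although the formula printed there has a different normalization. The quotient distance is
$$\operatorname{dist}(t,x,y)=\inf_\gamma\int_0^1\|\mathcal P(t,\gamma(s))\gamma'(s)\|\,ds,\tag{4}$$
where $\gamma$ ranges over piecewise smooth curves from $x$ to $y$. It is a pseudometric, it is at most $\|x-y\|$, and it vanishes along the orbits of $X_t$.

**Definition 1** ([1]). The system (1) is *horizontally contracting* (HC) if there is $c'>0$ such that
$$\operatorname{dist}\big(t,\Phi(t,t_0,x),\Phi(t,t_0,y)\big)\le e^{-c'(t-t_0)}\operatorname{dist}(t_0,x,y)\tag{5}$$
for all $x,y$ and $t\ge t_0$. ◊

## III. Characterization of Horizontal Contraction

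All proofs are collected in the Appendix.

### A. First Integrals and the Exact Criterion

A *first integral* of $X_t$ is a locally Lipschitz function that is constant along the orbits of $X_t$. Let $\mathcal F_t$ be the algebra of these functions. It contains $H(t,\cdot)$.

**Lemma 1** (Dual Formula). For all $t,x,y$,
$$\operatorname{dist}(t,x,y)=\max\{f(x)-f(y)\mid f\in\mathcal F_t\text{ is 1-Lipschitz}\}.$$
The distance is zero if and only if $f(x)=f(y)$ for every $f\in\mathcal F_t$. ◊

This is a version of the standard dual description of a metric quotient [9]. A related duality for Lipschitz Lyapunov functions appears in [10].

**Proposition 1** (Exact Criterion). The following are equivalent:

(i) The system (1) is HC.

(ii) Two solutions at distance zero at some time remain at distance zero afterwards.

(iii) $f\circ\Psi(t_1,t_0,\cdot)\in\mathcal F_{t_0}$ for all $t_0\le t_1$ and $f\in\mathcal F_{t_1}$.

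When they hold, (5) is true with $c'=c$, and
$$f(\Phi(t_1,t_0,x))=f(\Psi(t_1,t_0,x))\quad\text{for all }f\in\mathcal F_{t_1}.\tag{6}$$
◊

Taking $f=H(t_1,\cdot)$ in (6) shows that the stored energy of an HC system evolves exactly as if the interconnection were removed.

**Remark 1.** The rate $c$ is at least the rate $\lambda_{\min}(R)\inf\lambda_{\min}(D^2H)$ asserted in [1, Prop. 1]. Thus (ii) is exactly the hypothesis missing there. The proof in [1] cancels $(D_\delta\mathcal P)\dot x$ against $(D_{\dot x}\mathcal P)\delta$, where $\delta$ is the variation and $D_v$ is a directional derivative. These terms differ in general. ◊

**Proposition 2** (The Minimum Cannot Move). Let (1) be HC, and let $J(t,x^\star(t))$ be invertible for every $t$. Then $x^\star$ is constant. If also $D^2H\preceq\bar cR^{-1}$ for all $t$ on a ball centered at $x^\star$, then every $x$ in that ball satisfies
$$\|\Phi(t,t_0,x)-x^\star\|\le\sqrt{\bar c/c}\;e^{-c(t-t_0)}\|x-x^\star\|.$$
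◊

### B. Symmetry Forced by Horizontal Contraction

Whenever the minimizer is constant, we place it at the origin and write $Q=D^2H(t,0)$.

**Definition 2.** Let $J$ be constant and invertible. The Hamiltonian is *modal* if its minimizer is constant and there are fixed linear coordinates $z\in\mathbb C^n$ in which:

- $\|x\|^2=\sum_i|z_i|^2$;
- $JR^{-1}$ acts as $z_i\mapsto j\beta_iz_i$, with $\beta_i>0$;
- $H=\phi(t,q_1,\dots,q_n)$, where $q_i=\frac12|z_i|^2$. ◊

A modal system consists of rotators coupled only through their amplitudes:
$$\dot z_i=(j\beta_i-1)\,\partial_{q_i}\phi(t,q)\,z_i.\tag{7}$$

Proposition 1 does not mention linear maps, and the first integrals in it could have level sets of any shape. The main result shows that, for analytic Hamiltonians, the shape is severely restricted.

**Proposition 3** (Forced Symmetry). Let (1) be HC, with $H$ analytic.

(a) Suppose that $J$ is constant and $H$ is time-invariant. Then $JR^{-1}$ commutes with every spectral projection $\Pi_b$ of $RQ$, and $H$ is invariant under each flow $e^{\tau JR^{-1}\Pi_b}$. In particular,
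$$H\big(e^{\tau JR^{-1}}x\big)=H(x)\quad\text{for all }\tau,x.\tag{8}$$

(b) Suppose that $J$ is constant, $JR^{-1}$ is nonresonant, and $H$ is periodic in $t$. Then $H$ is modal.

(c) Suppose that $J=J(x)$, $H$ is time-invariant, $J(0)Q$ is nonresonant, and no eigenvalue of $RQ$ has multiplicity above two. Then $H$ is modal with respect to $J(0)$, and every $|z_i|$ is a first integral. ◊

Part (a) needs no rank or nonresonance condition. If $H$ is only $C^\infty$, the proof gives the stated invariances of $H$ for its Taylor series at the minimum.

**Remark 2.** In the plane, part (a) reduces to a classical fact about transnormal functions [11]: if the length of the gradient is constant on level curves, then the curves are parallel. In higher dimension this length need not be constant on the level sets of an HC system. We instead argue degree by degree, as in normal form theory [12]. Lemma 2 in the Appendix excludes every symmetry-breaking term of degree at least three, whatever the damping rates are. ◊

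### C. Classification

For a modal Hamiltonian, define the resonance lattice
$$\Lambda(t)=\Big\{k\in\mathbb Z^n\ \Big|\ \sum_ik_i\beta_i\,\partial_{q_i}\phi(t,q)=0\ \text{ for all }q\in(0,\infty)^n\Big\}.$$

**Proposition 4** (Classification). Let $J$ be constant.

(a) For $H=\frac12x^{\mathsf T}Qx$ with constant $Q$, the system is HC if and only if $JQR=RQJ$.

(b) Let $J$ be invertible and $H$ be analytic and time-invariant. Suppose that $JR^{-1}$ is nonresonant, or that no eigenvalue of $RQ$ has multiplicity above two. Then the system is HC if and only if $H$ is modal.

(c) Let $JR^{-1}$ be nonresonant and $H$ be analytic and periodic in $t$. Then the system is HC if and only if $H$ is modal and $\Lambda(t)$ is independent of $t$. ◊

For even $N$ and any $R$, the matrix $JR^{-1}$ is nonresonant for Lebesgue-almost every $J$. The condition in (a) is analogous to the Caughey–O'Kelly condition for classical normal modes [13].

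## IV. Consequences for the Electromagnetic Power System Model

### A. Constant Power Sources

Following [1], a system $\dot y=(J(y)-R)\nabla H_0(y)+b$ takes the form (1) in the variable $x=y-bt$, with $H(t,x)=H_0(x+bt)$. The minimizer then moves with velocity $-b$. By Proposition 2, if $J$ is invertible and $b\neq0$, the system is not HC for any uniformly convex $H_0$.

### B. RLC Networks

Let each scalar $x_e$ be an inductor flux or a capacitor charge, with stored energy $H_e(x_e)$ minimized at zero. Let $r_e>0$ be the corresponding series resistance or shunt conductance. No analyticity is needed here.

**Proposition 5.** Let $N\ge2$, $H=\sum_eH_e(x_e)$, and $R=\operatorname{diag}(r_e)$. Let $J$ be constant, and suppose that the graph of its nonzero entries is connected. Then the system is HC if and only if all the functions $r_eH_e''$ equal one constant. ◊

Thus every storage element must be linear, and the ratios $R_e/L_e$ and $G_e/C_e$ must all agree. This is Heaviside's condition for a distortionless line.

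### C. Multi-Machine Systems

The model of [1] connects a linear RLC network to generators
$$M_i\dot\omega_i=T_i-F_i\omega_i-\Re\{j\psi_ie^{-j\theta_i}I_i\},\qquad\dot\theta_i=\omega_i,$$
$$L_i\dot I_i=-R_iI_i-j\psi_i\omega_ie^{j\theta_i}+V_i.$$
Here $M_i$ is the inertia, $T_i$ the driving torque, and $\psi_i$ the field flux. The vector $x$ collects the variables $M_i\omega_i-T_it$, the fluxes, and the charges. It satisfies $\dot x=(J(\theta)-R)\nabla H(t,x)$, where $H$ is the total stored energy.

The distance used for this model in [1] is (4) on curves in $(x,\theta)$, with no charge for changing $\theta$. Because of the extra angles, and because $J(\theta)$ may be singular, a separate statement is needed.

**Proposition 6.** Suppose that $T_i\psi_i\neq0$ for some generator. For every $t_0$, there are two solutions whose distance is zero at $t_0$ and positive at all times slightly after $t_0$. In particular, the model is not HC. ◊

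## V. Examples

### A. Failure and Success in the Plane

Take an LC circuit with
$$H=\tfrac12(x_1^2+x_2^2),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R=\operatorname{diag}(1,2).$$
The states $(1,0)$ and $(0,1)$ lie on one conservative orbit, so their distance is zero. Their energies decay at the initial rates $1$ and $2$, so the distance immediately becomes positive. This contradicts [1, Prop. 1].

Now take $z\in\mathbb C$, $R=I$, $J=j\beta$ with $\beta>0$, and $H=\frac12|z|^2+\frac14|z|^4$. This system is modal, so it is HC with rate $1$ for every $\beta$. At $z=1$, the symmetric part of its Jacobian has determinant $8-\beta^2$. Thus it is not contracting in the norm $\|\cdot\|$ when $\beta^2>8$.

### B. The Resonant Case

Let $R=I$, and let $J$ be multiplication by $j$. Two examples show the role of the spectral hypothesis in Proposition 4(b).

Firstly, the symmetry (8) need not be sufficient. On $\mathbb C^2$, take
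$$H=\tfrac12\|z\|^2+\tfrac14|z_1|^4+\tfrac14|z_1+z_2|^4,$$
which satisfies (8). If the system were HC, then $\|\nabla H\|^2=-\partial_t(H\circ\Psi)|_{t=t_0}$ would be a first integral. Its derivative along $X$ at $z=(1,j-1)$ equals $4$.

Secondly, an HC system need not be modal. On the matrices $z\in\mathbb C^{2\times2}$, take
$$H=\tfrac12\operatorname{tr}(z^{\mathsf H}z)+\tfrac14\operatorname{tr}\big((z^{\mathsf H}z)^2\big),\qquad\nabla H=z+zz^{\mathsf H}z.$$
Every $z$ lies in a subspace $\{U\operatorname{diag}(\zeta_1,\zeta_2)V\mid\zeta\in\mathbb C^2\}$ with $U,V$ unitary. Both $\Theta$ and $\Psi$ preserve this subspace, and the system restricted to it is modal. Hence Proposition 1(iii) holds.

If $H$ were modal on the whole space, then
$$|\det z|^2=\tfrac12\big[\|z\|^4-\operatorname{tr}\big((z^{\mathsf H}z)^2\big)\big]$$
would be invariant under all four modal rotations. The polynomial $\det z$ would then be a monomial in the modal coordinates. This is impossible because it is irreducible.

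### C. Discussion

Proposition 1 applies to every system (1), but the explicit classification is narrower. We have not classified resonant systems with repeated damping rates, or Hamiltonians with general aperiodic time dependence. We also do not know whether (8) holds exactly for every HC system with a constant interconnection and a time-invariant $C^\infty$ Hamiltonian.

Proposition 6 does not say that power systems are unstable. It says that no estimate of the form (5) holds for them, even with a smaller rate or an overshoot constant.

## VI. Conclusion

A pH system with constant damping and a uniformly convex Hamiltonian contracts in its quotient distance exactly when the damping flow preserves the first integrals of the conservative part. The rate is then guaranteed by the damping and the convexity alone. For time-invariant analytic systems with a constant interconnection, the property forces a linear symmetry. In the nonresonant case, the only such systems are rotators coupled through their amplitudes. The driven power system model is never horizontally contracting, so its stability requires a different argument.

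## Appendix

### A. Proof of Lemma 1

Fix $t$, and let $f\in\mathcal F_t$ be 1-Lipschitz. At a smooth point of a curve $\gamma$, write $\gamma'=\mathcal P\gamma'+\lambda X_t$. Then
$$\gamma(s+h)=\Theta_t^{\lambda h}(\gamma(s))+h\,\mathcal P\gamma'(s)+o(h).$$
Since $f$ is invariant under $\Theta_t$,
$$|f(\gamma(s+h))-f(\gamma(s))|\le|h|\,\|\mathcal P\gamma'(s)\|+o(h).$$
The function $f\circ\gamma$ is Lipschitz, so integration gives $f(x)-f(y)\le\operatorname{dist}(t,x,y)$. Equality is attained by $f=\operatorname{dist}(t,\cdot,y)$, which is a 1-Lipschitz first integral.

For the second statement, multiply an arbitrary $f\in\mathcal F_t$ by a cutoff function of $H(t,\cdot)$ that equals one at $x$ and $y$. The product is a compactly supported first integral, hence globally Lipschitz, and the formula applies to a multiple of it. □

### B. Proof of Proposition 1

**1.** Let $(\Xi,\Xi')$ be $(\Phi,\Psi)$ in either order. For $f\in\mathcal F_{t_1}$, put
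$$u(t,x)=f(\Xi(t_1,t,x)),\qquad t\le t_1.$$
This function is locally Lipschitz in $(t,x)$. We claim that (6) holds if $u(t,\cdot)\in\mathcal F_t$ for every $t\le t_1$.

Let $y(t)=\Xi'(t,t_0,x)$. The two vector fields differ by $\pm X_t$, so for $h\downarrow0$,
$$y(t+h)=\Xi\big(t+h,t,\Theta_t^{\pm h}(y(t))\big)+o(h).$$
The function $u$ is constant along $\Xi$, and $u(t,\cdot)$ is constant along $\Theta_t$. Therefore
$$u(t+h,y(t+h))=u(t,y(t))+o(h).$$
The Lipschitz function $u(t,y(t))$ is thus constant on $[t_0,t_1]$. Comparing its endpoint values gives (6).

**2.** Clearly (i) implies (ii). Assume (ii). Two points on one orbit of $X_t$ are at distance zero, and so are their images under $\Phi(t_1,t,\cdot)$. By Lemma 1, $f\circ\Phi(t_1,t,\cdot)\in\mathcal F_t$. Step 1 with $\Xi=\Phi$ gives (6), and (iii) follows.

**3.** Assume (iii). Step 1 with $\Xi=\Psi$ gives (6). If $f\in\mathcal F_{t_1}$ is 1-Lipschitz, then by (3) the first integral $f\circ\Psi(t_1,t_0,\cdot)$ is $e^{-c(t_1-t_0)}$-Lipschitz. Lemma 1 and (6) give
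$$f(\Phi(t_1,t_0,x))-f(\Phi(t_1,t_0,y))\le e^{-c(t_1-t_0)}\operatorname{dist}(t_0,x,y).$$
Maximizing over $f$ proves (5) with $c'=c$. □

### C. Proof of Proposition 2

By Proposition 1, $u=H(t_1,\Psi(t_1,t_0,\cdot))$ is a $C^1$ first integral of $X_{t_0}$. Evaluate $\nabla u^{\mathsf T}X_{t_0}=0$ at $x^\star(t_0)+\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\nabla u^{\mathsf T}JD^2H\,v=0$ at $(t_0,x^\star(t_0))$ for every $v$. Hence $\nabla u(x^\star(t_0))=0$.

The Jacobian of $\Psi$ is invertible, so $\Psi(t_1,t_0,x^\star(t_0))=x^\star(t_1)$. Thus $x^\star$ is a solution of the damping flow, and $\dot x^\star=-R\nabla H(t,x^\star)=0$.

By (3), the damping flow keeps each ball centered at $x^\star$ invariant. By (2) and (6),
$$\tfrac c2\|\Phi-x^\star\|^2\le H(t,\Phi)-H(t,x^\star)=H(t,\Psi)-H(t,x^\star)\le\tfrac{\bar c}2\|\Psi-x^\star\|^2.$$
The estimate now follows from (3). □

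### D. An Expansion Lemma

**Lemma 2.** Let $m\ge3$, and let $\alpha_1(t),\dots,\alpha_m(t)$ be continuous and positive. Along every nonzero solution in $\mathbb C^m$ of
$$\dot\chi_i=\sum_{l\ne i}\alpha_l(t)\,(\chi_i+\chi_l),\qquad i=1,\dots,m,\tag{9}$$
the function $\max_i|\chi_i|$ is strictly increasing. In particular, (9) has no nonzero constant or periodic solution. ◊

*Proof.* If the index $i$ attains the maximum, then
$$\tfrac12\tfrac d{dt}|\chi_i|^2=\sum_{l\ne i}\alpha_l\big(|\chi_i|^2+\Re\{\bar\chi_i\chi_l\}\big)\ge0.$$
Equality requires $\chi_l=-\chi_i$ for all $l\ne i$. In that case every index attains the maximum. Since $m\ge3$, two of the other components are equal, and the inequality is strict for either of them. Hence the right derivative of the maximum is always positive. □

We use the lemma in the following grouped form. Let $a_b(t)>0$ be continuous, let $e_b\ge1$ be integers with sum $m\ge3$, and put $\sigma=\sum_ba_be_b$. Repeating each index $b$ exactly $e_b$ times turns a solution of
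$$\dot\chi_b=(\sigma-2a_b)\chi_b+\sum_la_le_l\chi_l\tag{10}$$
into a solution of (9). Thus (10) has no nonzero constant or periodic solution.

### E. Proof of Proposition 3

The substitution $x=R^{1/2}\tilde x$ replaces $(J,R,Q)$ by $(R^{-1/2}JR^{-1/2},I,R^{1/2}QR^{1/2})$ and preserves the distance. We may therefore take $R=I$. The minimizer is constant, by Proposition 2 in case (b). Normalize $H(t,0)=0$, and let $J_0$ be the value of $J$ at the origin.

For $t\le t_1$, put $u(t,x)=H(t_1,\Psi(t_1,t,x))$. It is constant along the damping flow, and it is a first integral by Proposition 1. Hence
$$\partial_tu=\nabla H^{\mathsf T}\nabla u,\qquad\nabla u^{\mathsf T}J\nabla H=0,\qquad u(t_1,\cdot)=H(t_1,\cdot).\tag{11}$$

**1. Quadratic terms.** The Taylor series of $u$ starts with $\frac12x^{\mathsf T}Wx$, where $W=K^{\mathsf T}Q(t_1)K$ and $K=D_x\Psi(t_1,t,0)$. By (11), $WJ_0Q(t)$ is skew-symmetric.

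In cases (a) and (c), write $Q=\sum_ba_b\Pi_b$ with distinct $a_b>0$. Then $W=\sum_ba_be^{-2a_b(t_1-t)}\Pi_b$. The exponentials are linearly independent, so $\Pi_bJ_0Q=QJ_0\Pi_b$ for each $b$. Multiplying on the right by $\Pi_l$, $l\ne b$, gives $\Pi_bJ_0\Pi_l=0$. Thus $J_0$ commutes with each $\Pi_b$.

In case (b), $2W=-\partial_{t_1}(K^{\mathsf T}K)$, and $K\to0$ as $t_1\to\infty$ by (3). Hence
$$\int_t^\infty2W\,dt_1=I.\tag{12}$$
It follows that $JQ(t)$ is skew-symmetric, so $Q(t)$ commutes with $J$. The $\beta_b$ are distinct, so $Q(t)$ is a scalar on each invariant plane of $J$. In this case let $\Pi_b$ denote the projections onto these planes.

In all cases we now have fixed orthogonal projections $\Pi_b$, commuting with $J_0$, such that
$$Q(t)=\sum_ba_b(t)\Pi_b,\qquad W=\sum_bw_b\Pi_b,\qquad w_b=a_b(t_1)\,e^{-2\int_t^{t_1}a_b}.$$

**2. Monomials.** Call a function *invariant* if it is preserved by all the flows $e^{\tau J_0\Pi_b}$. These maps are orthogonal and commute with $J_0$. Hence $\nabla f^{\mathsf T}\nabla g$ and $\nabla f^{\mathsf T}J_0\nabla g$ are invariant whenever $f$ and $g$ are.

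Choose a basis of complex-valued linear forms that diagonalizes $J_0$ on the range of each $\Pi_b$. A monomial $\mu$ of degree $m$ in these forms satisfies
$$\nabla\mu^{\mathsf T}\Pi_bx=e_b\,\mu,\qquad\nabla\mu^{\mathsf T}J_0\Pi_bx=j\kappa_b\,\mu.$$
Here the $e_b$ are nonnegative integers with sum $m$, the $\kappa_b$ are real, and $\kappa_b=0$ whenever $e_b=0$. A polynomial is invariant exactly when all its monomials have $\kappa=0$. Put
$$\sigma=\sum_ba_be_b,\qquad\nu=\sum_ba_b\kappa_b.$$

**3. Cases (a) and (b).** Let $m\ge3$, and suppose that the Taylor terms of $H$ of degree below $m$ are invariant for all $t$. This holds for $m=3$. The terms of $u$ of degree below $m$ solve a closed linear differential equation obtained from (11). That equation commutes with the symmetry and has invariant terminal data, so these terms are invariant too.

Fix a monomial $\mu$ of degree $m$ with $\kappa\ne0$. Let $h(t)$ and $y(t)$ be its coefficients in $H$ and $u$. In the bilinear expressions of (11), only the pairings of degree $2$ with degree $m$ contribute to $\mu$. Therefore
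$$\dot y=\sigma y+h\sum_bw_be_b,\qquad\nu y=h\sum_bw_b\kappa_b,\qquad y(t_1)=h(t_1).\tag{13}$$
Fix $t_0$. We show that $h(t_0)=0$.

Suppose first that $\nu(t_0)=0$. At $t=t_0$, the sum $\sum_bw_b\kappa_b$ is nonzero for some $t_1\ge t_0$. In case (a), this is because the exponentials are independent. In case (b), its integral over $t_1$ is $\frac12\sum_b\kappa_b$ by (12). This is nonzero because $\sum_b\kappa_b$ is a nontrivial integer combination of the $\beta_b$. The second equation of (13) then gives $h(t_0)=0$.

Suppose next that $\nu(t_0)\ne0$. For each $b$ with $e_b\ge1$, define $\chi_b$ on $[t_0,\infty)$ by
$$\dot\chi_b=(\sigma-2a_b)\chi_b+h,\qquad\chi_b(t_0)=\frac{\kappa_bh(t_0)}{e_b\,\nu(t_0)}.$$
These functions do not depend on $t_1$. Since $\dot w_b=2a_bw_b$, the function $\sum_bw_be_b\chi_b$ solves the first equation of (13). By the second equation, it agrees with $y$ at $t_0$. It therefore agrees with $y$ at $t_1$, which gives
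$$h(t_1)=\sum_ba_b(t_1)e_b\chi_b(t_1)\quad\text{for every }t_1\ge t_0.\tag{14}$$
Thus $\chi$ solves (10).

Let $T>0$ be a period of $H$, chosen arbitrarily in case (a). Let $p$ be the characteristic polynomial of the period map of (10). By Lemma 2, $p(1)\ne0$. By (14) and the Cayley–Hamilton theorem, the sequence $h(t_0+kT)$, $k\ge0$, satisfies the linear recurrence with polynomial $p$. This sequence is constant, so $p(1)h(t_0)=0$, and $h(t_0)=0$.

By induction, the Taylor series of $H(t,\cdot)$ is invariant. By analyticity, so is $H(t,\cdot)$. This proves (a) and (b).

**4. Case (c).** Here $J_0$ is invertible, so the range of each $\Pi_b$ has even dimension and is therefore a plane. The invariant polynomials are the polynomials in $q_b=\frac12\|\Pi_bx\|^2$. Nonresonance of $J_0Q$ gives $\nu\neq0$ whenever $\kappa\ne0$.

Let $\mathcal Lf=\nabla H^{\mathsf T}\nabla f$. Differentiating $H\circ\Psi$ in time shows that every $\mathcal L^kH$ is a first integral. Let $\ell_b$ be the Lagrange polynomials with $\ell_b(2a_l)=\delta_{bl}$. Since $\mathcal Lq_b=2a_bq_b+O(\|x\|^3)$, we obtain analytic first integrals
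$$f_b=\ell_b(\mathcal L)H=a_bq_b+O(\|x\|^3),\qquad g_b=\mathcal Lf_b-2a_bf_b=O(\|x\|^3),$$
with $\sum_bf_b=H$.

Let $m\ge3$, and suppose that all the $f_b$ are invariant below degree $m$. Then so are $H$ and the $g_b$. Let $\mu$ be a monomial of degree $m$ with $\kappa\ne0$, and let $h_b$ be its coefficient in $f_b$. Its coefficient in $g_b$ is
$$d_b=(\sigma-2a_b)h_b+a_be_b\sum_lh_l.$$

If $v=O(\|x\|^3)$ is invariant below degree $m$, there is a polynomial $\pi$, without constant or linear terms, such that $v-\pi(f_1,\dots,f_n)=O(\|x\|^m)$. To construct it, write the lowest term of $v$ as a polynomial in the $q_b$, subtract the same polynomial in the $f_b/a_b$, and repeat. The coefficient of $\mu$ is unchanged, because the degree-$m$ term of $\pi(f)$ involves only terms of the $f_b$ of degree at most $m-2$.

Apply this to $v=g_b$. The result is a first integral of order $\|x\|^m$. Since $X=J_0Qx+o(\|x\|)$, its degree-$m$ term is annihilated by the vector field $J_0Qx$. Hence $\nu d_b=0$, and so $d_b=0$.

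Apply it next to $v=f_b-a_bq_b$. This gives a first integral $a_bq_b+r$ with $r=O(\|x\|^m)$. On the subspace $\Pi_bx=0$, we have $\nabla q_b=0$ and hence $\nabla r^{\mathsf T}X=0$. The degree-$m$ term of this identity gives $h_b=0$ whenever $e_b=0$.

Consequently the numbers $\chi_b=h_b/(a_be_b)$, for $e_b\ge1$, form a constant solution of (10). By Lemma 2, all the $h_b$ vanish. Induction and analyticity show that every $f_b$ is a function of $q$. Thus $H$ is modal.

Finally, $\det(\partial f/\partial q)$ is analytic on $(0,\infty)^n$ and tends to $\prod_ba_b\ne0$ as $q\to0$. It is therefore nonzero on a dense set. There, the identities $\nabla f_b^{\mathsf T}X=0$ imply $\nabla q_b^{\mathsf T}X=0$ for all $b$. By continuity, this holds everywhere. □

### F. Proof of Proposition 4

Again take $R=I$.

**1.** In (a), the condition reads $JQ=QJ$. It is necessary by Proposition 3(a). If it holds, then $e^{-tQ}$ commutes with $e^{\tau JQ}$, which gives Proposition 1(iii).

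**2.** Let the system in (b) be HC. If $J$ is nonresonant, then $e^{\tau J}$ is dense in the torus of modal rotations, so (8) makes $H$ modal. If the multiplicities are at most two, then each eigenspace of $Q$ is a $J$-invariant plane, and Proposition 3(a) again makes $H$ modal. In (c), HC implies that $H$ is modal by Proposition 3(b).

**3.** Let $H$ be modal and analytic, and fix $t$. Where all $z_i\ne0$, the flow $\Theta_t$ fixes $q$ and advances the phases $\varphi_i=\arg z_i$ at the rates $\Omega_i(q)=\beta_i\partial_{q_i}\phi(t,q)$. For $k\notin\Lambda(t)$, the zero set of the analytic function $k\cdot\Omega$ has measure zero. Thus, for a dense set of $q$, the integer relations among the $\Omega_i(q)$ are exactly those in $\Lambda(t)$.

By Kronecker's theorem, the orbit closures for these $q$ are the orbits of the group
$$\mathbb T_t=\{\varphi\in(\mathbb R/2\pi\mathbb Z)^n\mid k\cdot\varphi=0\text{ for all }k\in\Lambda(t)\}.$$
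By continuity, $\mathcal F_t$ consists exactly of the locally Lipschitz $\mathbb T_t$-invariant functions. The damping flow commutes with all modal rotations. Hence Proposition 1(iii) holds when $\Lambda(t)$ is constant. This proves sufficiency in (b) and (c).

**4.** Let the system in (c) be HC, and let $k\in\Lambda(t_1)$. The polynomial $f=\prod_i|z_i|^{|k_i|}\cos(k\cdot\varphi)$ belongs to $\mathcal F_{t_1}$. The damping flow keeps nonzero amplitudes nonzero and does not change the phases. Where all $z_i\ne0$, the function $f\circ\Psi(t_1,t_0,\cdot)$ is therefore a positive function of $q$ times $\cos(k\cdot\varphi)$. It belongs to $\mathcal F_{t_0}$, so $k\in\Lambda(t_0)$.

Thus $\Lambda(t_1)\subset\Lambda(t_0)$ whenever $t_0\le t_1$. Since $\Lambda$ is periodic, it is constant. □

### G. Proof of Proposition 5

If the system is HC, then $-\partial_t(H\circ\Psi)|_{t=t_0}=\sum_er_e(H_e')^2$ is a first integral. Differentiating it along $X$ gives
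$$\sum_{e<f}J_{ef}\,H_e'H_f'\,\big(r_eH_e''-r_fH_f''\big)=0.$$
Choose $e,f$ with $J_{ef}\ne0$, and set all other coordinates to zero. Then $r_eH_e''(x_e)=r_fH_f''(x_f)$ for all nonzero $x_e,x_f$. By continuity, both sides equal one constant. By connectedness, this constant is the same for all elements.

Conversely, the condition makes $H$ quadratic with $RQ$ a multiple of the identity, and Proposition 4(a) applies. □

### H. Proof of Proposition 6

For each $t$ and each level $h$, the function $\min\{H(t,\cdot),h\}$ is Lipschitz in $x$ and independent of $\theta$. Since $\nabla H^{\mathsf T}J(\theta)\nabla H=0$, its derivative along a curve is bounded by a constant times the integrand of (4). Thus states with different energies are at a positive distance.

Let $p=\nabla H$, whose entries include the $\omega_i$ and the $I_i$. Along solutions,
$$\dot H=P(p):=\sum_iT_i\omega_i-p^{\mathsf T}Rp.$$
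Freeze $t=t_0$ and $\theta$. The curves $dx/d\tau=J(\theta)\nabla H$ have zero length. Along them, $dp/d\tau$ is linear in $p$, so $dP/d\tau$ is a polynomial in $p$. Its linear part is
$$-\sum_iT_iM_i^{-1}\,\Re\{j\psi_ie^{-j\theta_i}I_i\},$$
which is not identically zero.

Hence one such curve contains two states with equal $H$ and different $\dot H$. Their distance is zero at $t_0$, and their energies differ at all times slightly after $t_0$. □
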